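# Self-triggered min-max MPC can diverge under bounded packet loss: long-horizon counterexamples and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wildhagen, Pezzutto, Schenato and Allgöwer proposed a self-triggered min-max model predictive controller (MPC) for networks that lose at most $P$ consecutive packets. Their main theorem asserts convergence for every horizon under a terminal matrix inequality. We show that this assertion fails for every $P\ge1$, every token bucket and every admissible bound on the sampling interval. For any finite range of sufficiently long horizons, we construct an unconstrained plant that meets all the hypotheses and, for large terminal weights, diverges exponentially under every admissible loss sequence. For $P=1$ and sampling at every step, the scheme also destabilizes almost every plant in an open family of stable second-order plants. This occurs at infinitely many horizons, with a terminal weight that depends on the horizon. Finally, we prove that ending each prediction at the first delivered terminal packet restores convergence for all horizons, under the original terminal conditions.

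## I. Introduction

A controller that acts over a shared network must ration its transmissions and cope with lost packets. The self-triggered MPC of [1] addresses both tasks. It optimizes feedback gains and sampling intervals against the worst admissible loss sequence, following the min-max approach of [2]. Its prediction consists of $N$ optimized packets and $P$ packets generated by a terminal gain, where $P$ bounds the number of consecutive losses. According to [1, Theorem 1], the state converges to the origin for every $N$ if the terminal cost decreases from one delivered packet to the next.

Without losses, such a statement is classical [3], and it remains true when the terminal weight is increased [4]. It is also known that receding-horizon control can be unstable when the optimal cost is not monotone in the horizon [5]. Under suitable assumptions, long horizons restore nominal stability for a fixed terminal cost [6], [7]. For lossy networks, Lyapunov arguments along the delivery instants were used in [8]–[10], and expected-cost MPC under random losses was recently examined in [11]. We know of no earlier counterexample to, or correction of, the theorem in [1].

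In this paper, we show that its convergence statement is false, and that the failure is not confined to short horizons.

1. For every network with $P\ge1$, divergence occurs at all sufficiently long horizons, even if no packet is actually lost (Theorem 1). The plant and the terminal weight depend on the range of horizons considered. Hence no lower bound on $N$ in terms of the network parameters can save the theorem.
2. For $P=1$ and sampling at every step, a fixed stable plant is destabilized at infinitely many horizons, with a terminal weight depending on the horizon (Theorem 2). Hence a bound on $N$ that also uses the plant, the stage cost and the terminal gain does not suffice either.
3. Moving the terminal cost to the first delivered terminal packet gives convergence for all $N\ge1$, without strengthening the terminal conditions (Theorem 3). This repair applies the delivery-instant viewpoint of [8]–[10] to the scheme of [1].

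Section II recalls the scheme. Section III presents the counterexamples and Section IV the repair. Section V gives an example that can be checked by hand, and Section VI concludes. The proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $A_j=A^j$ and $B_j=\sum_{i=0}^{j-1}A^iB$. A *strict Lyapunov function* for a finite family of matrices is a positive definite quadratic form $V$ with $V(Fx)<V(x)$ for every member $F$ and every $x\ne0$.

## II. Setup

### A. Plant and network

The plant and the stage cost are
$$x(t+1)=Ax(t)+Bu(t),\qquad \ell(x,u)=x^\top Qx+u^\top Ru,$$
with $Q,R\succ0$ and constraints $x\in\mathbb X$, $u\in\mathbb U$.

At each sampling instant $t_k$, with $t_0=0$, the controller sends an input $v$ and chooses $t_{k+1}-t_k\in\{1,\dots,\overline\Delta\}$. A delivered input is applied at once and held. After a loss, the actuator keeps its previous value $w$. Acknowledgments tell the controller $w$ and the number $r$ of losses since the last delivery.

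Transmissions obey a token bucket with integer parameters $1\le g\le c\le b$. Its level satisfies $\beta(t+1)=\min\{\beta(t)+g-c,b\}$ at sampling instants and $\beta(t+1)=\min\{\beta(t)+g,b\}$ otherwise, and must stay nonnegative. Thus $\beta\ge c-g$ at sampling instants, and from any such level the base period $M=\lceil c/g\rceil$ can be used forever. We take $\overline\Delta\ge M$, $\beta(0)\ge c-g$ and $w(0)=0$.

**Assumption 1.** At most $P$ consecutive packets are lost.

Loss sequences with this property are called admissible.

### B. Terminal ingredients

For a terminal gain $K_f$, put $F_p=A_{pM}+B_{pM}K_f$. The terminal cost is $V_f(x)=x^\top P_fx$ with $P_f\succ0$.

**Assumption 2.** The terminal set $\mathbb X_f$ satisfies $K_f\mathbb X_f\subseteq\mathbb U$ and $(A_j+B_jK_f)\mathbb X_f\subseteq\mathbb X$ for $0\le j\le(P+1)M$. For $1\le p\le P+1$, we have $F_p\mathbb X_f\subseteq\mathbb X_f$ and, for all $x$,
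$$V_f(F_px)+\sum_{j=0}^{pM-1}\ell\big((A_j+B_jK_f)x,K_fx\big)\le V_f(x).\tag{1}$$

These are the terminal conditions of [1]. Inequality (1) is the Schur-complement form of the matrix inequality in [1, Lemma 1].

All our counterexamples are *unconstrained*: $\mathbb X=\mathbb X_f=\mathbb R^n$ and $\mathbb U=\mathbb R^m$. Then only (1) needs checking. If $x^\top P_0x$ is a strict Lyapunov function for $F_1,\dots,F_{P+1}$, then (1) holds with $P_f=\gamma P_0$ for all large $\gamma$.

### C. The min-max MPC

A *policy* consists of gains $K_i$ and intervals $\Delta_i\in\{1,\dots,\overline\Delta\}$ for $0\le i<N$. It is continued by $K_i=K_f$ and $\Delta_i=M$ for $i\ge N$, and its schedule must respect the bucket. With time counted from the current sampling instant, packet $i$ is sent at $\theta_i=\Delta_0+\dots+\Delta_{i-1}$ and carries $K_ix(\theta_i)$. We write $\sigma_i=1$ if it is delivered and $\sigma_i=0$ otherwise.

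Put $H=N+P$. The scheme of [1] minimizes
$$J=\max_\sigma\Big[\sum_{t=0}^{\theta_H-1}\ell(x(t),u(t))+V_f(x(\theta_H))\Big]\tag{2}$$
subject to the state, input and terminal constraints. The maximum runs over all sequences that are admissible after $r$ initial losses. The controller sends the first packet and repeats the optimization after $\Delta_0$ steps.

We do not assume that the infimum is attained. At $t_k$, the controller may use any feasible policy within $\varepsilon_k$ of the infimum, where $\varepsilon_k\in[0,1]$ is summable. All three theorems hold for every such choice, including exact minimizers.

## III. Divergence at Long Horizons

### A. The gap in the convergence proof

Inequality (1) compares each $V_f(F_px)$ with $V_f(x)$. In Case 2 of the convergence proof in the appendix of [1], two of these inequalities are subtracted to compare $V_f(F_{p+1}x)$ with $V_f(F_px)$. This step is invalid.

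The function $V_f$ bounds the remaining cost at an instant when a packet is delivered. Objective (2) evaluates it at $\theta_H$, although packet $H$ may be lost. In particular, a prediction pays no terminal cost if it passes through the origin at $\theta_H$ while holding a large input. Both counterexamples below exploit this.

### B. Arbitrary networks

We construct a plant with an unstable scalar mode $z$ and further states $y$. The mode $z$ can be removed at zero terminal cost, but only by a maneuver that starts near the end of the prediction. The controller therefore postpones it forever.

The first ingredient lets the terminal gain continue a constant input during the last $P$ packets.

**Lemma 1.** Let $P\ge1$. For every sufficiently large integer $q$, there are a real orthogonal matrix $U$ without real eigenvalues, a vector $\zeta$ and a matrix $Z$ such that:

1. $U^q=I$, and $(I-U^j)\zeta\ne0$ for $0<j<q$;
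2. the vectors $(I-U^{-j})\zeta$, $1\le j\le P$, are linearly independent, and $Z$ maps each of them to $\zeta$;
3. the matrices $U^p+(I-U^p)Z$, $1\le p\le P+1$, have a strict Lyapunov function.

The proof is in Appendix A. Choose $q_0>\max\{2P+1,\overline\Delta\}$ such that Lemma 1 applies to all $q\ge q_0$, and put
$$\mathcal I_-=\{q_0,\dots,q_0+P\},\qquad \mathcal I_+=\{q_0+P+1,\dots,q_0+2P+1\}.$$
No element of $\mathcal I=\mathcal I_-\cup\mathcal I_+$ divides another. Set $N_0=M\max\mathcal I+1$. Given $N_1\ge N_0$, set
$$L=(N_1+P)\overline\Delta+M\sum_{q\in\mathcal I}q+1.$$

The plant has scalar *main inputs* $u_q$, $q\in\mathcal I$. It also has *auxiliary inputs*, namely vectors $u'_q$ and a scalar $u_0$. Its state $x=(y,z)$ consists of four parts, of which the first three form $y$.

*Oscillators.* For each $q\in\mathcal I$, take $U_q,\zeta_q,Z_q$ from Lemma 1. Dividing the rotation angles of $U_q$ by $M$ gives a real $S_q$ with $S_q^M=U_q$. Let
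$$y_q(t+1)=S_qy_q(t)+(I-S_q)\big(\zeta_qu_q(t)+u'_q(t)\big).$$

*Register.* Its state $f$ is a real power series in $s$, truncated modulo $s^L$:
$$f(t+1)=sf(t)+(1-s)G(u(t)),\qquad G(u)=\sum_{q\in\mathcal I}\frac{u_q}{1-s^{qM}}.$$

*Delay lines.* The last $L$ values of every auxiliary input are stored.

*Unstable mode.* With parameters $\lambda>1$, $\mu>0$ and the notation $[j]=1+\lambda+\dots+\lambda^{j-1}$,
$$z(t+1)=\lambda z(t)+\sum_{q\in\mathcal I_+}\frac{u_q(t)}{[qM]}+\mu u_0(t).$$

Starting from $y=0$, holding $u_q=a$ for exactly $qM$ steps returns $y_q$ to zero and leaves the constant $a$ in the register. Two main inputs of opposite signs can therefore cancel at a prescribed time. The next lemma shows that no robust cancellation can start early, whatever the sampling intervals.

**Lemma 2.** Let $0=\theta_0<\dots<\theta_H=T$ have gaps at most $\overline\Delta$, with $N_0\le T\le(N_1+P)\overline\Delta$. Let the input sent at $\theta_i$ be an arbitrary function of $\sigma_0,\dots,\sigma_{i-1}$. Suppose that $y(0)=0$, and that $y(T)=0$ for every loss sequence with $\sigma_0=1$ and no two consecutive losses. Then the first input is zero.

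The proof is in Appendix B. We can now state the main result, which is proved in Appendix C.

**Theorem 1.** Fix any $P\ge1$, any token bucket and any integer $\overline\Delta\ge M$. There is an $N_0$ such that, for every $N_1\ge N_0$, there exist an unconstrained plant, a gain $K_f$, a matrix $P_0\succ0$ and a nonempty open set $\mathcal O$ with the following property.

For all $Q,R\succ0$ and all sufficiently large $\gamma$, Assumption 2 holds with $P_f=\gamma P_0$, yet the MPC with objective (2) yields
$$|x(t_k)|\ge2^k\qquad\text{for all }k\ge0.$$
This holds for every horizon $N_0\le N\le N_1$, every $x(0)\in\mathcal O$ and every admissible loss sequence.

**Remark 1.** The failure is not caused by the restriction to linear gains. The proof is unchanged if the $N$ free inputs are optimized over all causal feedback laws, with the intervals still common to all loss sequences.

### C. A fixed stable plant

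The plant in Theorem 1 grows with $N_1$. The next result shows that long horizons can also fail for an ordinary damped oscillator.

**Theorem 2.** Let $P=M=\overline\Delta=1$. Consider an unconstrained controllable plant with $n=2$, $m=1$ and nonreal poles $\lambda,\bar\lambda$, where $|\lambda|<1$ and $\operatorname{Re}\lambda>1/2$. For almost every such $\lambda$, there are $K_f$, $P_0\succ0$ and a set of horizons of positive density with the following property.

For each $N$ in this set and all $Q,R\succ0$, Assumption 2 holds with $P_f=\gamma P_0$ for all sufficiently large $\gamma$, yet the MPC with objective (2) diverges exponentially. Divergence occurs under the loss sequence $0,1,0,1,\dots$, from a nonempty open set of initial states.

The proof is in Appendix D. The stated pole region contains the poles of every stable underdamped oscillator that is sampled fast enough. These plants converge to the origin without any control.

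## IV. Restoring Convergence

For a predicted loss sequence, let
$$\nu=\min\{i\ge N:\sigma_i=1\}.$$
By Assumption 1, $\nu\le N+P$. Replace (2) by
$$\widehat J=\max_\sigma\Big[\sum_{t=0}^{\theta_\nu-1}\ell(x(t),u(t))+V_f(x(\theta_\nu))\Big].\tag{3}$$
The policies and the bucket constraint are unchanged. For every admissible sequence, require
$$x(t)\in\mathbb X\ \ (t\le\theta_\nu),\qquad K_ix(\theta_i)\in\mathbb U\ \ (i<N),\qquad x(\theta_\nu)\in\mathbb X_f.\tag{4}$$

**Theorem 3.** Let $N\ge1$, $0\in\mathbb U$, and let Assumptions 1 and 2 hold. If problem (3)–(4) is feasible initially, then it is feasible at every sampling instant. The closed loop satisfies the state, input and bucket constraints, and
$$\sum_{t=0}^\infty\ell(x(t),u(t))\le\widehat J_0+\sum_{k\ge1}\varepsilon_k,$$
where $\widehat J_0$ is the cost of the first policy used. In particular, $x(t)\to0$.

The proof is in Appendix E. The scenario tree in (3) is a pruned version of that in (2), so the repair adds neither scenarios nor decision variables.

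## V. Numerical Example

Theorems 1 and 2 use large terminal weights. In this example, the weight is the smallest one admissible for the chosen terminal gain. Take $N=P=M=\overline\Delta=1$, no constraints, and
$$A=-0.9,\quad B=1,\quad Q=1,\quad R=9,\quad K_f=0.9,\quad P_f=82.$$
Then $F_1=0$ and $F_2=0.9$. The two inequalities (1) read $8.29\le82$ and $66.42+15.58\le82$, so Assumption 2 holds.

For $r=0$ and first input $v$, the costs in (2) are as follows.

| $(\sigma_0,\sigma_1)$ | Predicted cost |
|---|---|
| $(1,0)$ | $x^2+18v^2+(v-0.9x)^2+82(0.81x+0.1v)^2$ |
| $(1,1)$ | $x^2+9v^2+8.29(v-0.9x)^2$ |
| $(0,1)$ | $x^2+9w^2+8.29(w-0.9x)^2$ |

Let $x\ne0$ and $|w|\le|x|$. The first row is uniquely minimized at $v^*=-(5.742/19.82)x$, where it exceeds $53x^2$. At this input the other rows are below $14x^2$ and $40x^2$. Hence $v^*$ is the unique min-max input.

If no packet is lost, exact minimization gives $x(t+1)\approx-1.19\,x(t)$, and $|w|\le|x|$ is preserved. The state diverges from every $x(0)\ne0$.

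Objective (3) replaces the coefficient $8.29$ by $82$ in the last two rows. By Theorem 3, this change gives convergence under every admissible loss sequence.

## VI. Summary and Outlook

The terminal conditions of [1] do not guarantee convergence of the scheme proposed there for any $P\ge1$, and divergence occurs at arbitrarily long horizons. The same conditions suffice once the terminal cost is evaluated at a delivery.

Our counterexamples choose the terminal weight after the horizon or the range of horizons. We have not determined whether the original scheme converges for all sufficiently large $N$ when all other data, including $P_f$, are fixed.

## Appendix

### A. Proof of Lemma 1

Let $\Omega$ be the set of $q$th roots of unity of order greater than $P+1$, and put $\alpha=1/(4P)$. We first find weights $\pi(\omega)=\pi(\bar\omega)>0$ with
$$\sum_{\omega\in\Omega}\pi(\omega)\omega^{-i}=m_i\quad(|i|\le P),\qquad m_0=1,\quad m_i=-\alpha\ \ (i\ne0).\tag{5}$$

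Insert $\pi(\omega)=q^{-1}\sum_{|j|\le P}a_j\omega^j$. The resulting linear system has the real matrix $\big(q^{-1}\sum_{\omega\in\Omega}\omega^{j-i}\big)_{i,j}$. It tends to $I$ as $q\to\infty$, because $\Omega$ omits at most $(P+1)^2$ roots. For large $q$ its solution is therefore unique, real and even, and it tends to $(m_j)$. Since $\sum_jm_j\omega^j\ge1/2$ on the unit circle, the weights are positive for large $q$.

Let $\mathcal H$ be the space of real polynomials restricted to $\Omega$, with inner product $\sum_\omega\pi(\omega)y(\omega)\overline{\tilde y(\omega)}$. Each element has a unique representative of degree less than $|\Omega|$. Let $U$ be multiplication by $\omega$ and let $\zeta=1$. Then $U$ is orthogonal and has no real eigenvalue. Property 1 holds because $\Omega$ contains a primitive $q$th root.

For large $q$, the functions $1-\omega^{-j}$, $1\le j\le P$, are linearly independent. Let $Y$ be their span and $\Pi$ the orthogonal projection onto $Y^\perp$. Define
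$$Zy=\frac{\langle y,\zeta\rangle}{1+\alpha}\,\zeta+\frac\alpha2\,\Pi y.$$
By (5), $\langle1-\omega^{-j},\zeta\rangle=1+\alpha$, which gives property 2. Moreover, $0\preceq Z\prec I$ and $\ker Z\subseteq Y$.

For property 3, put $e=(I-Z)y$ and $V(y)=\langle y,e\rangle$. The $p$th matrix maps $y$ to $y+\delta$, where $\delta=(U^p-I)e$. Orthogonality gives $2\langle e,\delta\rangle+\langle\delta,\delta\rangle=0$, and hence
$$V(y+\delta)-V(y)=-\langle\delta,Z\delta\rangle\le0.\tag{6}$$

It remains to make the decrease strict. The polynomial $\psi(\omega)=\omega^P\prod_{i=1}^{P+1}(\omega^i-1)$ has no zero on $\Omega$. Take $q$ so large that $|\Omega|>\deg\psi$. Write $\psi e=\sum_{j<|\Omega|}c_j\omega^j$ and define the positive definite form $W(y)=\sum_j2^{-j}c_j^2$.

Suppose equality holds in (6). Then $Z\delta=0$, so the new value of $e$ is $e+\delta=U^pe$. Also $\delta\in Y$, so
$$\psi e=\omega^P\delta\prod_{i\ne p}(\omega^i-1)$$
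has degree at most $\deg\psi-p$. Multiplication by $\omega^p$ therefore just shifts its coefficients, and $W(y+\delta)=2^{-p}W(y)$.

Thus $W$ decreases strictly at every nonzero point where $V$ does not. By compactness of the unit sphere, $V+\eta W$ is a strict Lyapunov function for small $\eta>0$. ∎

### B. Proof of Lemma 2

The delay lines force all applied auxiliary inputs to vanish. For the main inputs, regard
$$f(T)=\sum_{t<T}s^{T-1-t}(1-s)G(u(t))$$
as a rational function. Its product with $\prod_q(1-s^{qM})$ is a polynomial of degree less than $L$. Hence $f(T)$ vanishes modulo $s^L$ only if it vanishes as a rational function.

*Claim.* Let $\tau_1>\tau_2\ge1$ be integers with $\tau_1-\tau_2\le\overline\Delta$, and let $a,a'\in\mathbb R^{\mathcal I}$. If
$$(1-s^{\tau_1})G(a)-(1-s^{\tau_2})G(a')\tag{7}$$
is constant, then $a_q\ne0$ implies $\tau_1=qM$. In particular, $(1-s^{\tau_1})G(a)$ is constant.

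To prove this, fix $q$ and let $\omega=e^{2\pi\mathrm i/(qM)}$. Only the $q$th term of $G$ has a pole at $\omega$, so
$$a_q(1-\omega^{\tau_1})=a'_q(1-\omega^{\tau_2}).$$
The points $\omega^{\tau_1}$ and $\omega^{\tau_2}$ differ because $\overline\Delta<qM$. Three distinct points of a circle are not collinear. Hence $a_q\ne0$ forces $qM\mid\tau_1$ and $a'_q=0$. Likewise, $a'_q\ne0$ forces $qM\mid\tau_2$.

Both terms of (7) are therefore polynomials, the first being $\sum_qa_q(1+s^{qM}+\dots+s^{\tau_1-qM})$. If $a_q\ne0$ and $\tau_1>qM$, the coefficient of $s^{qM}$ in (7) is $a_q$, since no other element of $\mathcal I$ divides $q$. This contradiction proves the claim.

Now consider a loss history, of the kind in the lemma, that ends with the delivery of packet $i$. Let $\varrho$ be the value of $f(T)$ that would result from holding this input until $T$. We show by backward induction that $\varrho$ is constant.

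For $i\ge H-2$, holding until $T$ requires at most one loss, so $\varrho=0$. For $i\le H-3$, the next delivery can be packet $i+1$ or packet $i+2$. Let $a,a'$ be the corresponding changes of the main inputs, and put $\tau_p=T-\theta_{i+p}$. By the induction hypothesis,
$$\varrho+(1-s^{\tau_1})G(a)\qquad\text{and}\qquad\varrho+(1-s^{\tau_2})G(a')$$
are constant. The claim shows that $\varrho$ is constant too.

For $i=0$ and first input $v$, it follows that $(1-s^T)G(v)$ is constant. Apply the claim with $\tau_1=T$, $\tau_2=T-1$ and $a'=0$. Since $T>M\max\mathcal I$, all main components of $v$ vanish. ∎

### C. Proof of Theorem 1

Use the plant of Section III-B. Constants $C,C_1,C_2,C_3$ depend only on the network and the dynamics of $y$. In particular, they do not depend on $\lambda,\mu,Q,R,\gamma$, and they are uniform over $N_0\le N\le N_1$. We choose $\lambda$ in Step 5.

*Step 1: terminal ingredients.* By Lemma 1, there is a linear functional $\chi$ on the oscillator states that vanishes on the oscillators in $\mathcal I_-$ and satisfies
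$$\chi\big((I-U_q^{-j})\zeta_q\big)=-\lambda^{-jM}\frac{[jM]}{[qM]}\qquad(q\in\mathcal I_+,\ 1\le j\le P).$$
Define $K_f$ by
$$u_q=\frac{\zeta_q^\top Z_qy_q}{|\zeta_q|^2},\qquad u'_q=Z_qy_q-\zeta_qu_q,\qquad \mu u_0=\Big(1-\lambda-\frac1{[(P+1)M]}\Big)\big(z-\chi(y)\big).$$

The matrices $F_p$ are block triangular. Their diagonal blocks are the matrices in Lemma 1, the scalar $1-[pM]/[(P+1)M]\in[0,1)$, and powers of nilpotent shifts. For the shifts, $\sum_j2^{-j}\xi_j^2$ is a strict Lyapunov function. In a triangular family, such functions combine into a strict Lyapunov function if the driven block has a small enough weight, or if the coupling is small enough.

Write $y=(y',h)$, where $h$ is the delay line of $u_0$. First obtain a strict Lyapunov function $V'(y')$, which is independent of $\lambda$ and $\mu$. Next add $\eta z^2$ with $\eta\in(0,1]$ small. The closed-loop dynamics of $(y',z)$ do not involve $\mu$, and their coupling into $h$ is $O(1/\mu)$. For $\mu$ large, therefore,
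$$x^\top P_0x=V'(y')+\sum_j2^{-j}h_j^2+\eta z^2$$
is a strict Lyapunov function. Its part in $y$ is independent of $\lambda$ and $\mu$. Write $\|x\|=(x^\top P_0x)^{1/2}$. Assumption 2 holds for all large $\gamma$.

*Step 2: a comparison policy.* Use the base period throughout, and say that packet $i$ has *level* $j=H-i$. It is sent $jM$ steps before $T=\theta_H$. Levels $j\le P$ use $K_f$.

For $0<i<q$, choose linear functionals $\phi_{q,i}$ with $\phi_{q,i}((I-U_q^i)\zeta_q)=1$. At a level $j>P$, send zero auxiliary inputs and
$$v_q=\phi_{q,q-j}(y_q)\quad(q>j),\qquad v_q=0\quad(q<j).$$
If $j\in\mathcal I$, also send
$$v_j=\begin{cases}-\lambda^{jM}z-\sum_{q>j}\dfrac{[jM]}{[qM]}\,v_q,&j\in\mathcal I_+,\\[2mm]-\sum_{q>j}v_q,&j\in\mathcal I_-.\end{cases}\tag{8}$$
These are linear state feedbacks, so they form a policy.

Fix a predicted loss sequence. Its first delivery has level at least $N>\max\mathcal I$. From then on, the trajectory is linear in the state $(\tilde y,\tilde z)$ at that delivery. We show that the component $(0,\tilde z)$ contributes nothing to $x(T)$.

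Each of $\mathcal I_+$ and $\mathcal I_-$ consists of $P+1$ consecutive levels and thus contains a delivery. Let $q$ and $q'$ be the levels of the first deliveries in these sets. At level $q$, input $u_q$ takes the value $a=-\lambda^{qM}z$. The functionals $\phi_{q,i}$ reproduce this value at later deliveries. As long as it is held, at level $j$ we have
$$\lambda^{jM}z+\frac{[jM]}{[qM]}\,a=0.\tag{9}$$
Hence (8) activates no other input in $\mathcal I_+$. Similarly, $u_{q'}$ takes and keeps the value $-a$, and no other input in $\mathcal I_-$ is activated.

At a level $j\le P$, we have $y_q=a(I-U_q^{-j})\zeta_q$ and $y_{q'}=-a(I-U_{q'}^{-j})\zeta_{q'}$, and the other oscillators are at zero. By (9), $z=\chi(y)$. Lemma 1 shows that $K_f$ continues the same main inputs with zero auxiliary inputs. At time $T$, the oscillators have returned to zero, the register holds $a-a=0$, the delay lines are empty, and $z=0$ by (9).

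*Step 3: its cost.* Let $\rho=|y|+|w|$ at the current sampling instant. Then $|\tilde y|\le C\rho$. Consider the component $(\tilde y,0)$, and use the coordinate $\hat z=\lambda^{jM}z$ at level $j$.

In the coordinates $(y,\hat z)$, the gains at levels $j>P$ are bounded independently of $\lambda$. Until a terminal packet is delivered, $u_0=0$, and $u_q$ is nonzero only at levels $j\le q$. Over one base period, $u_q$ enters $\hat z$ with coefficient at most
$$\lambda^{(j-1)M}[M]/[qM]\le1.$$
Thus $|y|+|\hat z|\le C\rho$ up to the first terminal delivery, or up to $T$ if there is none. Since $\eta\le1$ and $|z|\le|\hat z|$, we have $\|x\|\le C\rho$ at that instant. The remaining evolution to $T$ is a product of matrices $F_p$, which do not increase this norm.

Together with Step 2, this gives $\|x(T)\|\le C\rho$ on every branch. The stage costs do not involve $\gamma$, so
$$\inf J\le C\gamma\rho^2+D_0(|z|+\rho)^2,\tag{10}$$
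with $D_0$ independent of $\gamma$.

*Step 4: the first input is small.* Fix any schedule. For $y(0)=0$, consider the linear map from causal input trees to the terminal values $y(\theta_H)$ on the branches in Lemma 2. These branches are admissible for every $r$. By Lemma 2, the first input $v$ vanishes on the kernel of this map, so it is a linear function of those terminal values.

There are finitely many schedules. Subtracting the free response of $y$, we obtain for every policy
$$|v|\le C\Big(|y|+\max_\sigma\|x(\theta_H)\|\Big).$$
The policy used satisfies $\gamma\max_\sigma\|x(\theta_H)\|^2\le\inf J+1$. By (10),
$$|v|\le C_1\rho+D\gamma^{-1/2}(|z|+\rho+1),\tag{11}$$
with $D$ independent of $\gamma$.

*Step 5: divergence.* Denote values at the next sampling instant by a superscript $+$. Whether or not the packet is delivered,
$$\rho^+\le C_2(\rho+|v|),\qquad |z^+|\ge\lambda|z|-D_1(\rho+|v|),$$
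where $D_1$ depends only on the plant and $\overline\Delta$.

Put $C_3=C_2(C_1+2)$ and $\lambda=C_3+3$, and fix $\eta,\mu$ as in Step 1. Choose $\kappa\in(0,1]$ with $D_1(C_1+2)\kappa\le1$. Let $\gamma$ be so large that $3D\gamma^{-1/2}\le\kappa$.

If $|z|\ge1$ and $\rho\le\kappa|z|$, then (11) gives $\rho+|v|\le(C_1+2)\kappa|z|$. Consequently,
$$|z^+|\ge(C_3+2)|z|\ge2|z|,\qquad \rho^+\le C_3\kappa|z|\le\kappa|z^+|.$$
Induction proves the theorem with $\mathcal O=\{(y,z):|z|>1,\ |y|<\kappa|z|\}$. ∎

### D. Proof of Theorem 2

Take $\operatorname{Im}\lambda>0$. By controllability, we may identify the state space with $\mathbb C$ so that $A$ is multiplication by $\lambda$ and $B_j=1-\lambda^j$.

Assume that $\arg\lambda/\pi$ is irrational and that $B_j,B_{j+1}$ are linearly independent over $\mathbb R$ for all $j\ge1$. This excludes a null set, since $\operatorname{Im}\big((1-\lambda^j)(1-\bar\lambda^{j+1})\big)$ is a nonzero polynomial in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$.

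*Step 1: terminal ingredients.* In this step only, use companion coordinates with $d=|\lambda|^2<1$ and $\tau=2\operatorname{Re}\lambda>1$:
$$A=\begin{bmatrix}0&1\\-d&\tau\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K_f=\begin{bmatrix}d&1-\epsilon-\tau\end{bmatrix}.$$
Put $\delta=x_1-x_2$, $\xi=\epsilon x_2$ and $\|x\|^2=x^\top P_0x=\delta^2+\tau\epsilon x_2^2$. Expanding gives
$$\begin{aligned}\|F_1x\|^2-\|x\|^2&=-\delta^2-(2\tau-1-\tau\epsilon)\xi^2,\\ \|F_2x\|^2-\|x\|^2&=-(1-d^2)\delta^2-(\tau^2+2\tau)\xi^2+\tau\epsilon\big(d\delta-(1+\tau)\xi\big)^2.\end{aligned}$$
Both forms are negative definite for small $\epsilon>0$, so Assumption 2 holds for large $\gamma$. Also $\ker F_1=A^{-1}\operatorname{im}B$.

*Step 2: the optimal terminal norm.* Define seminorms by $\phi_0(x)=\|x\|$, $\phi_1(x)=\|F_1x\|$ and, for $j\ge2$,
$$\phi_j(x)=\min_v\psi_j(x,v),\qquad \psi_j(x,v)=\max_{p=1,2}\phi_{j-p}(A_px+B_pv).$$
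For $j\ge1$, the kernel of $\phi_j$ is the line $\mathcal N_j=A^{-j}\operatorname{im}B_j$. Indeed, a state in $\mathcal N_j$ reaches zero in $j$ steps under a constant input, and this input makes $\psi_j$ vanish. The converse is immediate for $j\le2$. For $j\ge3$, the equation $\psi_j(x,v)=0$ implies inductively that
$$A_jx+B_jv\in\operatorname{im}B_{j-1}\cap\operatorname{im}B_{j-2}=\{0\}.$$

A minimizer of $\psi_j$ can be chosen linear in $x$. Use the above constant input on $\mathcal N_j$, take any minimizer at one vector outside $\mathcal N_j$, and extend linearly.

Let $r=1$, so that the current packet must be delivered. These linear minimizers form a policy with worst-case terminal norm $\phi_H(x)$. Any policy with first input $v$ has worst-case terminal norm at least $\psi_H(x,v)$. The applied input therefore satisfies
$$\gamma\psi_H(x,v)^2\le\gamma\phi_H(x)^2+D|x|^2+1,\tag{12}$$
with $D$ independent of $\gamma$.

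*Step 3: choice of horizons.* Put $h_j=\lambda^j/(1-\lambda^j)$. Then $\phi_j(x)$ is a positive multiple of $|\operatorname{Im}(h_jx)|$. We select those $H=N+1\ge3$ for which
$$\operatorname{Im}(h_{H-p}\lambda^p)>\operatorname{Im}h_{H-p}>0\qquad(p=1,2).\tag{13}$$

We have $\operatorname{Im}\lambda^2=\tau\operatorname{Im}\lambda>\operatorname{Im}\lambda>0$ and $h_j=\lambda^j(1+o(1))$. Hence (13) holds for all large $H$ such that $\arg\lambda^{H-2}$ lies in a suitable compact interval just to the right of zero. Irrational rotations are equidistributed, so these $H$ have positive density.

Under (13), $\psi_H(x,v)=\max_pa_p|v-K^{(p)}x|$ with $a_p>0$ and real-linear functionals $K^{(p)}$. At the state $1\in\mathbb C$,
$$K^{(p)}(1)=\frac{\operatorname{Im}(h_{H-p}\lambda^p)}{\operatorname{Im}(h_{H-p}\lambda^p)-\operatorname{Im}h_{H-p}}>1.$$
The unique minimizer is $v=Kx$ with $K=(a_1K^{(1)}+a_2K^{(2)})/(a_1+a_2)$, so $K(1)>1$. Moreover,
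$$\psi_H(x,v)\ge\phi_H(x)+\min(a_1,a_2)\,|v-Kx|.$$
Together with (12), this gives $|v-Kx|=O(\gamma^{-1/2})(|x|+1)$.

*Step 4: divergence.* Under the sequence $0,1,0,1,\dots$, every delivery has $r=1$. At odd times $t$,
$$x(t+2)=Fx(t)+O(\gamma^{-1/2})(|x(t)|+1),\qquad F=A_2+B_2K.$$
Since $\det(I-F)=|1-\lambda^2|^2(1-K(1))<0$, the matrix $F$ has real eigenvalues $\mu_1>1>\mu_2$. Let $\xi_1,\xi_2$ be the corresponding coordinates, and take $\gamma$ large.

If $|\mu_2|>1$, then $\max_i|\xi_i|$ grows geometrically once it is at least one. Otherwise the set $\{|\xi_1|\ge\max(1,|\xi_2|)\}$ is invariant, and $|\xi_1|$ grows geometrically on it. Finally, $x(1)=Ax(0)$ with $A$ invertible, which gives the open set of initial states. ∎

### E. Proof of Theorem 3

Remove the first packet from the policy used at $t_k$, and take the remainder as a candidate at $t_{k+1}$. Its last free gain and interval are $K_f$ and $M$, and its schedule respects the bucket.

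Fix a loss sequence that is admissible at $t_{k+1}$, and prepend the outcome at $t_k$. We keep the packet indices of the old prediction. The two predicted trajectories coincide. The old prediction ends at the first delivery $\nu\ge N$, and the new one at the first delivery $\nu'\ge N+1$.

The state $x(\theta_N)$ does not depend on $\sigma_N$, and $\sigma_N=1$ is always admissible. Hence $x(\theta_N)\in\mathbb X_f$ by (4), and the new free input $K_fx(\theta_N)$ lies in $\mathbb U$.

If $\nu>N$, then $\nu'=\nu$. The other constraints are inherited, and the new cost is the old cost minus that of the first interval.

If $\nu=N$, then $\nu'=N+p$ with $1\le p\le P+1$. The prediction is extended by holding $K_fx(\theta_N)$ for $pM$ steps. Assumption 2 gives the state and terminal constraints on this extension. By (1), its stage costs and the new terminal cost sum to at most $V_f(x(\theta_N))$.

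Thus the candidate is feasible. Taking the maximum over loss sequences, the costs of the policies used satisfy
$$\widehat J_{k+1}\le\widehat J_k-\sum_{t=t_k}^{t_{k+1}-1}\ell(x(t),u(t))+\varepsilon_{k+1}.$$
The realized first interval is part of a predicted branch, so the closed loop satisfies all constraints. Summing over $k$ gives the cost bound, and $Q\succ0$ implies $x(t)\to0$. ∎
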